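# The Exact Price of Tractable Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an initialization for fast adaptation is a bilevel problem, whereas joint training is a single-level problem that ignores adaptation. For smooth convex losses, we determine exactly how much of the advantage of the bilevel model an efficient algorithm can guarantee. Every first-order inner loop with fixed coefficients, including few-shot ones, has a sharp threshold $\rho$. An outer update that is a fixed linear combination of the inner gradients comes within a factor $\rho$ of the globally best initialization, using a number of gradients independent of the dimension $d$. Any smaller factor needs $e^{\Omega(d)}$ oracle calls of any order, needs $\Omega(d)$ training tasks, and is NP-hard to achieve. For $K$-step MAML with step size $\alpha$ on $1$-smooth losses, $\rho=(1-\alpha)^{-2K}/(1+2\alpha K)$. We also find the exact factor lost by joint training, and the exact number of meta-test steps with which efficient meta-training matches the global optimum of MAML. For the risk averaged over $K$ steps, the threshold is $(\frac12+o(1))\ln K$ and Reptile attains it.

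## 1 Introduction

Meta-learning spends data and computation on past tasks so that a future task needs less of both. In its most common form, the learned object is the starting point of an optimizer. Given tasks $\gamma\sim\mathcal P$ with risks $\mathcal R(\cdot\,;\gamma)$ and an adaptation procedure $\mathtt{OPT}$, one would like to solve

$$\min_\theta\ \mathbb E_\gamma\big[\mathcal R(\mathtt{OPT}(\gamma,\theta);\gamma)\big].\tag{1}$$

MAML [2] applies gradient descent to (1), with $\mathtt{OPT}$ consisting of a few gradient steps. Joint training, also called domain randomized search (DRS), leaves out the adaptation and solves

$$\min_\theta\ \mathcal R^{drs}(\theta)\triangleq\mathbb E_\gamma[\mathcal R(\theta;\gamma)].\tag{2}$$

Gao and Sener [1] identified these as the two ends of a trade-off between modeling and optimization. They asked whether (1) can feasibly be solved, whether accuracy can be exchanged for tractability in a principled way, and which method is best for given training and testing budgets. They bounded gradient norms for MAML and DRS and analyzed linear regression. They left Reptile [3] and multiple inner steps open.

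The cost of finding stationary points of bilevel objectives is now well studied [4–7]. Stationarity does not settle these questions, because it does not control the risk after adaptation. We therefore ask: *how close to the best initialization can any efficient meta-learner get, and which one gets there?*

We answer this for smooth convex losses. Problem (2) is then convex, so any intractability comes from the bilevel structure.

- We characterize the best tractable approximation factor for every fixed-coefficient first-order inner loop, and show that a first-order outer update attains it (Section 2).
- We compute this factor for MAML, together with the exact modeling error of DRS and the meta-test budget that makes up for inexact meta-training (Section 3).
- We show that Reptile is asymptotically optimal among efficient methods when the risk is averaged over a long horizon (Section 4).

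### 1.1 Setting, Background and Overview of Results

A task $\gamma$ is a distribution over losses $\ell_\xi:\mathbb R^d\to\mathbb R$, and its risk is $\mathbb E_\xi\ell_\xi$. We make two assumptions. **A1:** Every loss is nonnegative, convex and $1$-smooth. **A2:** The risks, and $\mathcal R^{drs}$, are finite at the origin. For $\mu$-smooth losses, divide the losses by $\mu$ and read $\alpha\mu$ for every step size $\alpha$.

An adaptation **protocol** $\Pi$ consists of indices $i_0,\dots,i_J\in\{1,\dots,m\}$, real coefficients $h_{t,t'}$ and a probability vector $(w_0,\dots,w_J)$. An **episode** from $\theta$ draws $\ell_1,\dots,\ell_m$ independently from the task and computes

$$\theta_t=\theta-\sum_{t'<t}h_{t,t'}\,g_{t'},\qquad g_t=\nabla\ell_{i_t}(\theta_t),\qquad t=0,\dots,J.$$

The cost on a task and the meta-objective are

$$C(\theta;\gamma)\triangleq\mathbb E\sum_t w_t\,\ell_{i_t}(\theta_t),\qquad \mathcal R(\theta)\triangleq\mathbb E_\gamma C(\theta;\gamma).$$

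This covers few-shot adaptation with support and query sets, minibatch SGD, step-size schedules, momentum and multi-step losses. Adaptation with exact gradients is the case $m=1$, with the task risk as the loss.

The learner deploys a protocol $\Pi$. It is compared with the best initialization for a benchmark protocol $\Pi'$, whose cost and objective are written $C'$ and $\mathcal R'$. The choice $\Pi'=\Pi$ is problem (1). Other choices compare different meta-test budgets.

Table 1 lists the results for gradient descent with step size $\alpha\in(0,1)$. Throughout, $q\triangleq1-\alpha$.

| Meta-training | Risk after $T$ steps, against the optimum for $K$ steps | Risk averaged over $K$ steps |
|---|---|---|
| A local minimum of (1) | $\infty$ | $\infty$ |
| DRS | $\max\{1,\ q^{-2K}/(2-q^{2T})\}$ | $\Theta(K)$ |
| Best efficient method | $\max\{1,\ q^{-2K}/(1+2\alpha T)\}$ | $(\frac12+o(1))\ln K$ |

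*Table 1: Worst-case ratio to the globally best initialization. Each entry is both an upper and a lower bound.*

## 2 Trade-off through the Lens of Monotonicity

Raising a loss pointwise can lower the loss after adaptation, because larger gradients produce longer steps. The size of this effect determines the whole trade-off.

Call a task *finite* if $\xi$ takes finitely many values. Write $\gamma^-\le\gamma^+$ if the two tasks share the random index $\xi$ and $\ell^-_\xi\le\ell^+_\xi$ pointwise for every $\xi$. The **monotonicity gap** $\rho=\rho(\Pi,\Pi')$ is the least constant such that

$$C(\theta;\gamma^-)\le\rho\,C'(\theta;\gamma^+)\quad\text{for all }d,\text{ all }\theta\in\mathbb R^d\text{ and all finite }\gamma^-\le\gamma^+.\tag{3}$$

We set $\rho=\infty$ if there is no such constant. Constant losses show that $\rho\ge1$. The definition involves one starting point and no meta-training. Theorems 1 and 2, proved in Appendix A, show that it is nevertheless the exact limit of efficient meta-training.

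**Theorem 1.** *Suppose $\rho<\infty$. There are numbers $c_0,\dots,c_J$, depending only on $(\Pi,\Pi')$, such that $G=\sum_tc_tg_t$, computed from a $\Pi$-episode started at $\theta$, satisfies*

$$C(\theta;\gamma)-\rho\,C'(u;\gamma)\le\langle\mathbb E\,G,\ \theta-u\rangle\tag{4}$$

*for every task $\gamma$ and all $\theta,u$ in every dimension.*

*Let $\mathcal R^{drs}(0)\le\Delta$. Start from $\theta^1=0$, and let $\theta^{j+1}$ be the projection of $\theta^j-\beta G^j$ onto the ball of radius $D$, where $G^j$ comes from one episode on a fresh task. For a suitable $\beta$, a uniformly random iterate $\hat\theta$ among the first $M$ satisfies*

$$\mathbb E\,\mathcal R(\hat\theta)\le\rho\min_{\|u\|\le D}\mathcal R'(u)+A_0D\sqrt{\frac{\Delta+D^2}{M}},$$

*where $A_0$ depends only on $(\Pi,\Pi')$.*

DRS, first-order MAML and Reptile all have updates of the form $\sum_tc_tg_t$. The next theorem says that no efficient algorithm has a better factor than the best member of this family.

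**Theorem 2.** *Let $1\le r<\rho\le\infty$. There are positive constants $\epsilon,D,\Delta,b$, depending only on $(\Pi,\Pi',r)$, for which the following holds. Say that a randomized algorithm succeeds on $\mathcal P$ if its output $\hat\theta\in\mathbb R^d$ satisfies*

$$\mathbb E\,\mathcal R(\hat\theta)\le r\min_{\|u\|\le D}\mathcal R'(u)+\epsilon.$$

*Consider distributions with $\mathcal R^{drs}(0)\le\Delta$.*

*(a) For all large $d$, no algorithm making at most $e^{d/4}$ oracle calls succeeds on all distributions over two finite tasks. A call may return any local information about a chosen loss at a chosen point, including all derivatives that exist.*

*(b) For all large $d$, no algorithm that samples at most $bd$ tasks succeeds on all distributions, even with complete knowledge of the sampled tasks and unlimited computation.*

*(c) Suppose the protocols have rational coefficients, the losses are given explicitly by convex quadratic programs, and $D$ may be polynomial in the input size. Then no polynomial-time algorithm succeeds on all distributions over two finite tasks, unless $\mathrm{NP}=\mathrm{RP}$.*

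The transition is abrupt. For fixed $D$, $\Delta$ and $\epsilon$, the factor $\rho$ costs a constant number of gradients, and any smaller factor can cost exponentially many. The same threshold governs oracle calls, tasks and running time. In particular, differentiating through the inner loop cannot improve the worst-case factor.

## 3 Trade-offs in MAML

We now make the threshold and the optimal update explicit. The proofs are in Appendix B.

### 3.1 Setup

Fix $\alpha\in(0,1)$ and $T,K\ge1$. Let $\mathrm{GD}_T$ be the protocol with $m=1$, iterates $\theta_{t+1}=\theta_t-\alpha g_t$ and cost $\ell(\theta_T)$. Its objective $\mathcal R_T$ is the $T$-step MAML objective. We deploy $\mathrm{GD}_T$ against the benchmark $\mathrm{GD}_K$. Subtracting a constant from a loss does not change the iterates, so the bounds for these protocols also hold for excess risk.

### 3.2 The Optimal Update

Define

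$$\Gamma=1+2\alpha T,\qquad G=\frac1\Gamma\Big(\alpha\sum_{t<T}g_t+(1+\alpha T)\,g_T\Big).\tag{5}$$

This is a weighted average of the Reptile and first-order MAML directions.

**Theorem 3.** *We have*

$$\rho(\mathrm{GD}_T,\mathrm{GD}_K)=\max\Big\{1,\ \frac{q^{-2K}}{1+2\alpha T}\Big\}.$$

*Let $\eta\in(0,1)$, and run $\theta^{j+1}=\theta^j-\eta\Gamma G^j$ on fresh tasks. For every $u$, a uniformly random iterate among the first $M$ satisfies*

$$\mathbb E\,\mathcal R_T(\hat\theta)\le\max\Big\{1,\frac{q^{-2K}}{(1-\eta)\Gamma}\Big\}\,\mathcal R_K(u)+\frac{\|\theta^1-u\|^2}{2\eta\Gamma M}.\tag{6}$$

*For $T=1$, the bound also holds with $G=g_1$.*

Thus one-step first-order MAML, usually viewed as a biased approximation of MAML, has the best factor that any efficient algorithm can guarantee. Theorems 2 and 3 also give the exact rate at which meta-test steps substitute for meta-training.

**Corollary 1.** *Let $T^\star=(q^{-2K}-1)/(2\alpha)$. If $T>T^\star$, then $\eta=1-q^{-2K}/\Gamma$ gives*

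$$\mathbb E\,\mathcal R_T(\hat\theta)\le\mathcal R_K(u)+\frac{\|\theta^1-u\|^2}{4\alpha(T-T^\star)M}\qquad\text{for every }u.$$

*If $T=T^\star$, then $\eta=M^{-1/2}$ gives additive error $O(M^{-1/2})$. If $T<T^\star$, all three lower bounds of Theorem 2 hold with $r=1$.*

### 3.3 Modeling Error of DRS

**Theorem 4.** *Every minimizer $\theta^\star_{drs}$ of (2) satisfies*

$$\mathcal R_T(\theta^\star_{drs})\le\max\Big\{1,\frac{q^{-2K}}{2-q^{2T}}\Big\}\,\inf_u\mathcal R_K(u).$$

*The factor cannot be improved, even for two tasks in $\mathbb R^2$. Moreover, SGD on (2) satisfies (6) with $G=g_0$ and $\Gamma=2-q^{2T}$.*

Consider $K=1$ and $\alpha\le1/6$, the step-size regime of the MAML convergence analysis in [1]. There

$$q^2(2-q^4)-1=(1-q^2)(q^4+q^2-1)>0.$$

Hence *DRS followed by two gradient steps is never worse than globally optimal MAML followed by one.* With a single step and $\alpha=1/6$, DRS loses a factor of at most about $1.103$, and no efficient method can guarantee less than $1.08$.

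The conclusion changes once $q^{2K}\le\frac12$. No number of meta-test steps then guarantees that DRS matches MAML, whereas update (5) does so with $\lceil T^\star\rceil$ steps. For example, $\alpha=1/6$ and $K=5$ require exactly $16$ steps.

### 3.4 Local Minima and Finite Support Sets

Local search on the accurate objective has no comparable guarantee.

**Proposition 1.** *For every $T$ and $\alpha$, there are two losses on $\mathbb R^2$ with a common zero such that $\mathcal R_1,\dots,\mathcal R_T$ share a strict local minimizer at which they are all positive.*

Theorems 1 and 2 apply directly to few-shot protocols, and their thresholds converge to the formula in Theorem 3. Let $\mathrm{GD}_{T,N}$ take $T$ steps on the average of $N$ sampled losses and evaluate on a fresh loss.

**Proposition 2.** *Let $\nu_t=(q^{-t}-1)/\sqrt N$. If $\nu_K<1$, then*

$$1\le\frac{\rho(\mathrm{GD}_{T,N},\mathrm{GD}_{K,N})}{\rho(\mathrm{GD}_T,\mathrm{GD}_K)}\le\Big(\frac{1+\nu_T}{1-\nu_K}\Big)^2.$$

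## 4 Trade-offs over Long Horizons

For $T=K$, the threshold of Theorem 3 grows exponentially in $K$. It is far smaller if the learner pays for its risk throughout adaptation, or equivalently if the meta-test budget is uniformly random. Let $\Pi=\Pi'$ be gradient descent with cost $\frac1K\sum_{t=1}^K\ell(\theta_t)$. The proof of the following theorem is in Appendix C.

**Theorem 5.** *Fix $\alpha\in(0,1)$ and let $K\to\infty$. Then $\rho=(\frac12+o(1))\ln K$. The Reptile direction $G=(\theta-\theta_K)/(\alpha K)$ satisfies (4), and hence the guarantee of Theorem 1, with $\frac12\ln K+O(1)$ in place of $\rho$. The worst-case ratio of the DRS minimizer is $\Theta(K)$.*

By Theorem 2, no efficient meta-learner improves on the leading constant of Reptile. Modeling the adaptation therefore reduces the loss from linear to logarithmic in the horizon, and the remaining logarithm is intractable.

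## 5 Related Work

Most convergence theory for MAML concerns stationary points [4, 5]. Tight stationarity bounds for stochastic bilevel optimization with a strongly convex lower level were obtained recently [6, 7]. Global results have needed more structure. Finn et al. [8] prove convexity of the MAML objective for small steps, assuming strong convexity, bounded gradients and Lipschitz Hessians. Other works bound the optimality gap of stationary points [9] or prove global convergence [10] using the expressiveness of wide networks. Molybog and Lavaei [11] exhibit spurious local minima on non-convex control tasks. MAML and joint training are compared for linear regression in [1, 12]. We know of no earlier matching approximation and hardness bounds for (1).

Charles and Konečný [13] study the family of updates $\sum_tc_tg_t$. For quadratic losses, they describe a frontier between convergence speed and accuracy before adaptation, and they leave accuracy after adaptation open. We show that this family contains a method that is optimal after adaptation among all efficient algorithms.

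The closest positive results minimize a convex surrogate, either a regret bound [14, 15] or a Moreau envelope [16, 17]. Their guarantees are in terms of the surrogate or the spread of the task minimizers. Ours are in terms of the true optimum of (1) on the same distribution. The first inequality in the proof of Theorem 5 is a regret bound in the style of [14, 15].

Several tools come from performance estimation. The constant $1+2\alpha T$ and its Huber example are due to Drori and Teboulle [18]. Lemma 5 adapts the elementary proof of their bound by Teboulle and Vaisbourd [19]. Lemma 1 is a two-function form of smooth convex interpolation [20]. Drori and Taylor [21] turn multipliers of orthogonality constraints into the coefficients of an algorithm, as we do in Theorem 1. Inequalities like (4) appear as *linearizability* in submodular optimization [22].

Converting a gap into a matching hardness result follows the pattern of Raghavendra [23] and Vondrák [24]. Hiding a random direction from an oracle is classical [25]. The random subsets of a code in Theorem 2(b) are adapted from Feldman [26].

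## 6 Conclusion

For smooth convex losses, the trade-off between modeling and optimization has an exact boundary, the monotonicity gap of the inner loop. A first-order outer update reaches it, and crossing it is intractable. For MAML, the boundary determines when joint training suffices and how many extra meta-test steps replace global meta-training.

These are worst-case statements, and the constants in Theorem 2 depend on $r$. Narrower classes can be easier; for quadratic losses, (1) is itself a convex problem. The threshold for strongly convex losses with a given condition number remains open. So do inner loops with adaptive coefficients, and positive results for non-convex losses. For general protocols, our proof gives the existence of the optimal coefficients but no formula for them.

## Broader Impact

This work is theoretical. It identifies settings in which expensive meta-training can be replaced by a cheaper update with no loss in the worst-case guarantee, which may save computation. The guarantees are averages over tasks and do not protect any individual task.

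## A Postponed Proofs from Section 2

### A.1 Preliminary Lemmas

From here on, a *loss* is a function satisfying **A1**. We use two standard facts [27].

- Every loss satisfies $\|\nabla\ell\|^2\le2\ell$, and $\sqrt{2\ell}$ is $1$-Lipschitz.
- If $\varphi\ge0$ is closed, proper and convex, its Moreau envelope $\operatorname{env}\varphi(z)=\min_p\{\varphi(p)+\frac12\|z-p\|^2\}$ is a loss. The minimizer $p=\operatorname{prox}_\varphi(z)$ is characterized by $z-p\in\partial\varphi(p)$, and the gradient of the envelope is $z-p$.

For a loss $\ell$ and a point $z$ with $g=\nabla\ell(z)$, define the affine function

$$a_{\ell,z}(p)=\ell(z)+\langle g,p-z\rangle+\tfrac12\|g\|^2.$$

**Lemma 1.** *Let $\ell'$ be a loss, $z'$ a point, and $g'=\nabla\ell'(z')$.*

*(i) For every loss $\ell\le\ell'$ and every $z$,*

$$a_{\ell,z}(z'-g')\le\ell'(z')-\tfrac12\|g'\|^2=a_{\ell',z'}(z'-g').$$

*(ii) Let $\varphi$ be the maximum of $0$ and finitely many functions $a_{\ell,z}$, each with $\ell\le\ell'$. Then $\operatorname{env}\varphi\le\ell'$. If $a_{\ell',z'}$ is among these functions, then $\operatorname{env}\varphi$ and $\ell'$ have the same value and gradient at $z'$.*

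*Proof.* For every $x$,

$$\ell(z)+\langle g,x-z\rangle\le\ell(x)\le\ell'(x)\le\ell'(z')+\langle g',x-z'\rangle+\tfrac12\|x-z'\|^2.$$

Taking $x=z'-g'+g$ gives (i).

Since $\ell'(z')-\frac12\|g'\|^2\ge0$, part (i) gives $\varphi(z'-g')+\frac12\|g'\|^2\le\ell'(z')$. As $z'$ is arbitrary, $\operatorname{env}\varphi\le\ell'$. If $a_{\ell',z'}$ is present, it attains the maximum at $z'-g'$. Then $g'\in\partial\varphi(z'-g')$, so $\operatorname{prox}_\varphi(z')=z'-g'$, which gives the last claim. ∎

**Lemma 2.** *Each protocol has a constant $A$ with the following properties.*

*(i) In every episode, $\|\theta_t\|+\|g_t\|\le A\big(\|\theta\|+\sum_i\sqrt{\ell_i(0)}\big)$.*

*(ii) Let $\gamma$ and $\tilde\gamma$ share the index $\xi$. Suppose that $\tilde\ell_\xi(z)\le\ell_\xi(z)$ and $\|\nabla\tilde\ell_\xi(z)-\nabla\ell_\xi(z)\|\le\sigma$ whenever an episode on $\gamma$ from $\theta$ evaluates $\ell_\xi$ at $z$. Then for every $\tilde\theta$,*

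$$\sqrt{C(\tilde\theta;\tilde\gamma)}\le\sqrt{C(\theta;\gamma)}+A\big(\|\tilde\theta-\theta\|+\sigma\big).$$

*In particular, $\sqrt{C(\cdot\,;\gamma)}$ is $A$-Lipschitz.*

*Proof.* Part (i) follows by induction from $\|\nabla\ell(z)\|\le\sqrt{2\ell(0)}+\|z\|$. For (ii), run both episodes with the same indices. Smoothness gives

$$\|\tilde\theta_t-\theta_t\|\le\|\tilde\theta-\theta\|+\sum_{t'<t}|h_{t,t'}|\big(\|\tilde\theta_{t'}-\theta_{t'}\|+\sigma\big).$$

By induction, the left side is at most $A(\|\tilde\theta-\theta\|+\sigma)$. Also $\sqrt{\tilde\ell_{i_t}(\tilde\theta_t)}\le\sqrt{\ell_{i_t}(\theta_t)}+\|\tilde\theta_t-\theta_t\|$. Minkowski's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

The *direct sum* of two tasks has losses $\ell_\xi(x)+\ell'_{\xi'}(x')$ on the product space, with $\xi$ and $\xi'$ independent. It satisfies **A1**. An episode on it consists of independent episodes on the two summands, so costs add.

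**Step 1: orthogonal comparators.** Let $\gamma$ be finite, and suppose $\mathbb E\langle g_t,\theta-u\rangle=0$ for every $t$. We claim that $C(\theta;\gamma)\le\rho\,C'(u;\gamma)$.

Let $L_\xi$ be the losses of the direct sum of $n$ copies of $\gamma$. Put $\Theta=(\theta,\dots,\theta)$ and $v=(u-\theta,\dots,u-\theta)$. Call a $\Pi$-episode from $\Theta$ *good* if each of its gradients has inner product with $v$ at most $n^{2/3}$ in absolute value. Each such inner product is a sum of $n$ independent, bounded, centered variables. By Chebyshev's inequality, an episode is good with probability $1-o(1)$.

Let $\varphi_\xi$ be the maximum of $0$ and all $a_{L_\xi,z}$ such that some good episode evaluates $L_\xi$ at $z$. There are finitely many such $z$. Goodness gives $\varphi_\xi(p)\le\varphi_\xi(p+v)+n^{2/3}$ for all $p$. By Lemma 1(ii),

$$\ell^-_\xi(z)\triangleq\operatorname{env}\varphi_\xi(z)\le\operatorname{env}\varphi_\xi(z+v)+n^{2/3}\le L_\xi(z+v)+n^{2/3}\triangleq\ell_\xi^+(z).$$

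By Lemma 1(ii) and induction on $t$, replacing $L_\xi$ by $\ell^-_\xi$ leaves every good episode unchanged. Every episode on the losses $L_\xi$ has cost $O(n)$. Hence

$$C(\Theta;\gamma^-)\ge nC(\theta;\gamma)-o(n),\qquad C'(\Theta;\gamma^+)=nC'(u;\gamma)+n^{2/3}.$$

Apply (3), divide by $n$, and let $n\to\infty$. This proves the claim.

**Step 2: duality.** Let $\mathcal S\subset\mathbb R\times\mathbb R^{J+1}$ consist of the vectors

$$\Big(C(\theta;\gamma)-\rho\,C'(u;\gamma),\ \big(\mathbb E\langle g_t,\theta-u\rangle\big)_{t=0}^J\Big)$$

over all dimensions, finite tasks and points $\theta,u$. Direct sums show that $\mathcal S$ is closed under addition. Replacing $(\ell,\theta,u)$ by $(\tau^2\ell(\cdot/\tau),\tau\theta,\tau u)$, for $\tau>0$, multiplies the vector by $\tau^2$. The zero loss gives the zero vector. Thus $\mathcal S$ is a convex cone.

Let $W$ be its projection onto $\mathbb R^{J+1}$. Replacing $u$ by $2\theta-u$ shows that $W=-W$, so $W$ is a linear subspace. For $y\in W$, put $P(y)=\sup\{x:(x,y)\in\mathcal S\}>-\infty$. The function $P$ is superadditive and positively homogeneous, and $P(0)=0$ by Step 1. From $P(y)+P(-y)\le0$, it is finite on $W$.

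A finite concave function on a subspace has a supergradient $c$ at $0$. Thus $P(y)\le\langle c,y\rangle$ on $W$, which is (4) for finite tasks.

**Step 3: general tasks.** By adding unused samples, assume both protocols have the same $m$. Fix $\theta$ and $u$. Let $F(\ell_1,\dots,\ell_m)$ be the realized $\Pi$-cost from $\theta$, minus $\rho$ times the realized $\Pi'$-cost from $u$, minus $\langle G,\theta-u\rangle$. By Lemma 2(i), $|F|$ is at most a constant times $1+\sum_i\ell_i(0)$.

Draw $n$ independent losses from $\gamma$ and apply Step 2 to their empirical distribution. The average of $F$ over all $n^m$ index tuples is at most $0$. Tuples with a repeated index form an $O(1/n)$ fraction, and $\mathbb E|F|$ is bounded on them by **A2**. Taking expectations and letting $n\to\infty$ proves (4).

**Step 4: the algorithm.** By Lemma 2(i), $\mathbb E\|G^j\|^2\le A_0^2(\Delta+D^2)$ for a constant $A_0$. For $\|u\|\le D$, inequality (4) gives

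$$\mathbb E\|\theta^{j+1}-u\|^2\le\mathbb E\|\theta^j-u\|^2-2\beta\,\mathbb E\big[\mathcal R(\theta^j)-\rho\mathcal R'(u)\big]+\beta^2A_0^2(\Delta+D^2).$$

Sum over $j\le M$ and take $\beta=D/\big(A_0\sqrt{M(\Delta+D^2)}\big)$. ∎

### A.3 A Switch between Two Tasks

The lower bounds use a task that behaves like $\gamma^-$ or like $\gamma^+$, depending on the value of a slowly varying convex function $s$. Meta-training is then forced to maximize $s$. Below, $\bar y$ is the projection of $y$ onto $\mathcal Y$, and $\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere.

**Lemma 3.** *Let $1\le r'<\rho$. There are $k\in\mathbb N$, constants $B,\sigma,\lambda>0$, and $\pi\in(0,1)$ with the following property. For every $n$ and every compact convex $\mathcal Y\subset\mathbb R^n$ containing $0$, there are finite tasks $\gamma_{\rm pin}$, $\gamma_\varnothing$ and $\gamma_s$ on $\mathbb R^k\times\mathbb R^n$, with one $\gamma_s$ for each convex $\sigma$-Lipschitz $s:\mathbb R^n\to\mathbb R$, such that:*

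*(i) The tasks $\gamma_s$ and $\gamma_\varnothing$ share their index, and their losses coincide on the open set $\{(x,y):s(\bar y)<-B\}$.*

*(ii) If $y^\star\in\mathcal Y$ and $s(y^\star)=0$, then $C'((0,y^\star);\gamma_s)\le\lambda$ and $C'((0,y^\star);\gamma_{\rm pin})=0$.*

*(iii) If $\theta=(x,y)$ and $s(\bar y)\le-B$, then $\pi C(\theta;\gamma_s)+(1-\pi)C(\theta;\gamma_{\rm pin})\ge r'\pi\lambda$.*

*(iv) If $s(0)\le0$, all losses of $\gamma_s$ and $\gamma_{\rm pin}$ are at most $B$ at the origin.*

*Proof.* **Construction.** By the definition of $\rho$ and a translation, there are finite tasks $\gamma^-\le\gamma^+$ on some $\mathbb R^k$, and a number $\lambda$, with

$$C^+\triangleq C'(0;\gamma^+)<\lambda,\qquad C^-\triangleq C(0;\gamma^-)>r'\lambda.\tag{7}$$

Let $\varphi^-_\xi$ be the maximum of $0$ and all $a_{\ell^-_\xi,z}$, where $z$ ranges over the points visited by $\Pi$-episodes on $\gamma^-$ from $0$. Let $\varphi^+_\xi$ be the maximum of $\varphi^-_\xi$ and all $a_{\ell^+_\xi,z}$, where $z$ ranges over the points visited by $\Pi'$-episodes on $\gamma^+$ from $0$.

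Let $\mathcal X$ be a box containing $0$ and all the corresponding points $z-\nabla\ell^\pm_\xi(z)$. By Lemma 1(ii), the losses $\operatorname{env}(\varphi^\pm_\xi+\iota_{\mathcal X})$ reproduce these episodes, since the box contains the relevant proximal points. Choose $B>0$ so that $\varphi_\xi^+\le B$ on $\mathcal X$ for every $\xi$. Define

$$\Phi^\pm_\xi(x,y)=\varphi^\pm_\xi(x)+\iota_{\mathcal X\times\mathcal Y}(x,y),$$

$$\Phi^s_\xi(x,y)=\max\{\varphi^-_\xi(x),\ \varphi^+_\xi(x)+s(y)\}+\iota_{\mathcal X\times\mathcal Y}(x,y).$$

The tasks $\gamma_\varnothing$ and $\gamma_s$ have losses $\operatorname{env}\Phi^-_\xi$ and $\operatorname{env}\Phi^s_\xi$, respectively. The task $\gamma_{\rm pin}$ has the single loss $\frac\kappa2\operatorname{dist}(\cdot,\{0\}\times\mathcal Y)^2$, with $\kappa\in(0,1]$ chosen below. Part (iv) and the second claim of (ii) are immediate.

We have

$$\operatorname{env}\Phi^\pm_\xi(x,y)=\operatorname{env}(\varphi^\pm_\xi+\iota_{\mathcal X})(x)+\tfrac12\operatorname{dist}(y,\mathcal Y)^2.$$

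So episodes on these losses from $(0,y)$, with $y\in\mathcal Y$, never move $y$. Their costs are $C^-$ under $\Pi$ for the minus sign, and $C^+$ under $\Pi'$ for the plus sign. We now omit $\xi$.

**Part (i).** Suppose $s(\bar y)\le-B$. We have $\Phi^s\ge\Phi^-$ everywhere. Equality holds at $\operatorname{prox}_{\Phi^-}(x,y)$, because its second component is $\bar y$. So the two proximal points agree, and the envelopes have the same value and gradient at $(x,y)$.

**Part (ii).** Since $\varphi^-\le\varphi^+$, on $\mathcal X\times\mathcal Y$ we have $|\Phi^s-\Phi^+|\le|s(y)|\le\sigma\|y-y^\star\|$. Let $z=(x,y^\star)$, and let $p$ and $p^+$ be its proximal points for $\Phi^s$ and $\Phi^+$. The second component of $p^+$ is $y^\star$. Hence $\Phi^s(p^+)=\Phi^+(p^+)$, and $\operatorname{env}\Phi^s(z)\le\operatorname{env}\Phi^+(z)$.

Adding the strong convexity inequalities of the two proximal problems gives

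$$\|p-p^+\|^2\le\Phi^+(p)-\Phi^s(p)\le\sigma\|p-p^+\|.$$

So the gradients of the envelopes at $z$ differ by at most $\sigma$. Lemma 2(ii), applied to $\Pi'$, yields $\sqrt{C'((0,y^\star);\gamma_s)}\le\sqrt{C^+}+A\sigma$. By (7), this is at most $\sqrt\lambda$ for small $\sigma$.

**Part (iii).** Let $\theta^\circ=(0,\bar y)$ and $\tau=\|\theta-\theta^\circ\|$. The proof of (i) gives $C(\theta^\circ;\gamma_s)=C^-$. By Lemma 2(ii) and (7), there is a constant $\tau_0>0$ such that $C(\theta;\gamma_s)\ge r'\lambda$ whenever $\tau\le\tau_0$.

Every point on the ray from $\theta^\circ$ through $\theta$ projects to $\theta^\circ$ on $\{0\}\times\mathcal Y$. Define $b_t=1-\kappa\sum_{t'<t}h_{t,t'}b_{t'}$, and choose $\kappa$ so small that every $b_t\ge\frac12$. The episode on $\gamma_{\rm pin}$ is then $\theta_t=\theta^\circ+b_t(\theta-\theta^\circ)$, so $C(\theta;\gamma_{\rm pin})\ge\kappa\tau^2/8$. Choose $\pi$ so that $(1-\pi)\kappa\tau_0^2/8\ge r'\pi\lambda$. This covers the case $\tau\ge\tau_0$.

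None of the constants depends on $n$, $\mathcal Y$ or $s$. ∎

### A.4 Proof of Theorem 2

Fix $r'\in(r,\rho)$ and apply Lemma 3. Choose $\delta\in(0,1)$ with $(1-\delta)^2r'>r$, and set

$$\epsilon=\tfrac12\big((1-\delta)^2r'-r\big)\pi\lambda,\qquad\Delta=B,\qquad n=d-k.$$

Each hard distribution draws $\gamma_{\rm pin}$ with probability $1-\pi$. Otherwise it draws $\gamma_s$, where $s$ may be random. If all the functions $s$ vanish at a common point $y^\star\in\mathcal Y$, then

$$\mathcal R'(0,y^\star)\le\pi\lambda.\tag{8}$$

In every case,

$$\mathcal R(x,y)\ge\Pr_s[s(\bar y)\le-B]\cdot r'\pi\lambda.\tag{9}$$

For (a) and (b), let $\mathcal Y$ be the ball of radius $D=4B/\sigma$, and choose the instance at random. It suffices to show that the output $(x,y)$ satisfies $s(\bar y)\le-B$ with overall probability at least $(1-\delta)^2$. By (8) and (9), the algorithm then fails on some instance.

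**(a)** Draw $z$ uniformly from $\{\pm n^{-1/2}\}^n$. Let $s(y)=\sigma(\langle z,y\rangle-D)$ and $y^\star=Dz$. For fixed $y$, Hoeffding's inequality gives

$$\Pr[s(\bar y)\ge-B]=\Pr[\langle z,\bar y\rangle\ge3D/4]\le e^{-9n/32}.$$

Run the algorithm with $\gamma_\varnothing$ in place of $\gamma_s$. Its queries and output are then independent of $z$. For large $d$, they all satisfy $s(\bar y)<-B$, except with probability at most $(e^{d/4}+1)e^{-9n/32}\le\delta$. When they do, Lemma 3(i) shows that the true run is identical.

**(b)** By Hoeffding's inequality and a union bound over random sign vectors, there is a set $\mathcal Z$ of $\lfloor e^{n/256}\rfloor$ unit vectors with pairwise inner products at most $1/8$. Each $\bar y\in\mathcal Y$ has at most one $z\in\mathcal Z$ with $\langle z,\bar y\rangle>3D/4$. Indeed, two such vectors would satisfy $\|z+z'\|>3/2$, and so $\langle z,z'\rangle>1/8$. For the output of the algorithm, call this vector its *guess*, if it exists.

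The instance is a uniformly random $z^\star\in\mathcal Z$. To draw $s$, form a set $S$ containing $z^\star$ and each other element of $\mathcal Z$ independently with probability $\delta$. Put

$$s(y)=\sigma\Big(\max_{z\in S}\langle z,y\rangle-D\Big).$$

Every such function vanishes at $y^\star=Dz^\star$.

Reveal $M$ independent sets $S$ to the algorithm, which is at least as informative as $M$ tasks. Given these sets, $z^\star$ is uniform on their intersection $I$. Moreover, $|I|-1$ is binomial with parameters $|\mathcal Z|-1$ and $\delta^M$. So the guess equals $z^\star$ with probability at most

$$\mathbb E\frac1{|I|}\le\frac1{|\mathcal Z|\,\delta^M}.$$

For large $d$, this is at most $\delta$ when $M\le bd$ and $b=1/(512\ln(1/\delta))$. If the guess is absent or wrong, a fresh $S$ avoids it with probability at least $1-\delta$, and then $s(\bar y)\le-B$.

**(c)** The data in Lemma 3 can be taken rational. To see this, take $\mathcal X$ rational and perturb the affine pieces other than $0$, keeping the pieces of $\varphi^-_\xi$ among those of $\varphi^+_\xi$. Uniform convergence on $\mathcal X$ implies uniform convergence of the envelopes and, by strong convexity, of the proximal maps. So the strict inequalities (7) survive a small perturbation. The rest of the construction uses only (7) and $0\le\varphi^-_\xi\le\varphi^+_\xi$, and its constants can be chosen rational.

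We reduce from deciding whether a graph with $n$ vertices and nonempty edge set $E$ has a cut with at least $j\ge1$ edges. This problem is NP-complete [28]. Put $U=B|E|/\sigma$, $\mathcal Y=[-U,U]^n$, $D=nU$ and

$$s(y)=B\Big(\sum_{\{i,i'\}\in E}\frac{|y_i-y_{i'}|}{2U}-j\Big).$$

This function is convex and $\sigma$-Lipschitz, and $s(0)<0$. Its maximum on $\mathcal Y$ is attained at a vertex and equals $B(\text{maxcut}-j)$.

If the cut exists, then $s$ vanishes somewhere in $\mathcal Y$. By (8), a successful algorithm has $\mathbb E\mathcal R(\hat\theta)\le r\pi\lambda+\epsilon<r'\pi\lambda$. By Markov's inequality, $\mathcal R(\hat\theta)<r'\pi\lambda$ with probability bounded below by a positive constant. If the cut does not exist, then $s\le-B$ on $\mathcal Y$, and (9) gives $\mathcal R\ge r'\pi\lambda$ everywhere.

Finally, $\mathcal R(\hat\theta)$ is computed by a constant number of rational convex quadratic programs, each solvable exactly in polynomial time [29]. Taking $r'$ rational and comparing $\mathcal R(\hat\theta)$ with $r'\pi\lambda$ puts the cut problem in RP. ∎

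## B Postponed Proofs from Section 3

### B.1 Preliminary Lemmas

Write $f_t=\ell(\theta_t)$ along gradient descent. The Huber loss $H_\delta(x)$ equals $x^2/2$ for $|x|\le\delta$, and $\delta|x|-\delta^2/2$ otherwise.

**Lemma 4.** *For every loss and every $t$:*

*(i) $\|g_{t+1}\|^2\le\langle g_t,g_{t+1}\rangle$ and $q\|g_t\|\le\|g_{t+1}\|\le\|g_t\|$.*

*(ii) $f_t-f_{t+1}\ge\alpha\|g_{t+1}\|^2$ and $f_t-f_{t+1}\ge\frac12(1-q^2)\|g_t\|^2$.*

*(iii) $f_{t+1}\ge q^2f_t$.*

*Proof.* Let $e=g_t-g_{t+1}$. Cocoercivity of the gradient gives $\|e\|^2\le\alpha\langle e,g_t\rangle\le\langle e,g_t\rangle$. Hence $\langle e,g_{t+1}\rangle\ge0$ and $\|e\|\le\alpha\|g_t\|$, which give (i).

Convexity gives $f_t-f_{t+1}\ge\alpha\langle g_{t+1},g_t\rangle$, and smoothness gives $f_t-f_{t+1}\ge(\alpha-\alpha^2/2)\|g_t\|^2$. These give (ii).

For (iii), $\sqrt{2f_{t+1}}\ge\sqrt{2f_t}-\alpha\|g_t\|\ge q\sqrt{2f_t}$. ∎

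**Lemma 5.** *Suppose $p\in\mathbb R^d$ and $\zeta\in\mathbb R$ satisfy $a_{\ell,z}(p)\le\zeta$ for all $z$. Then*

$$f_T\le\zeta+\langle G,\theta-p\rangle-\tfrac\Gamma2\|G\|^2$$

*holds for the pair $(G,\Gamma)$ in (5), for $(G,\Gamma)=(g_0,\,2-q^{2T})$, and, when $T=1$, for $(G,\Gamma)=(g_1,\,1+2\alpha)$.*

*Proof.* The hypothesis at $z=\theta_t$ reads

$$\langle g_t,\theta_t-p\rangle\ge f_t-\zeta+\tfrac12\|g_t\|^2.\tag{10}$$

*First pair.* For $t<T$, Lemma 4 gives $\|g_t\|\ge\|g_T\|$ and $f_t\ge f_T+\alpha(T-t)\|g_T\|^2$. By (10),

$$\begin{aligned}\|\theta_t-p\|^2-\|\theta_{t+1}-p\|^2&\ge2\alpha(f_t-\zeta)+(\alpha-\alpha^2)\|g_t\|^2\\&\ge2\alpha(f_T-\zeta)+\big(2\alpha^2(T-t)+\alpha-\alpha^2\big)\|g_T\|^2.\end{aligned}$$

Summing over $t<T$,

$$\|\theta-p\|^2-\|\theta_T-p\|^2\ge2\alpha T(f_T-\zeta)+\alpha T(1+\alpha T)\|g_T\|^2.$$

Since $\theta-\Gamma G=\theta_T-(1+\alpha T)g_T$, inequality (10) at $t=T$ gives

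$$\|\theta_T-p\|^2-\|\theta-\Gamma G-p\|^2\ge2(1+\alpha T)(f_T-\zeta)-\alpha T(1+\alpha T)\|g_T\|^2.$$

Add the last two inequalities and divide by $2\Gamma$.

*Second pair.* Lemma 4 gives

$$f_0-f_T\ge\tfrac12(1-q^2)\sum_{t<T}q^{2t}\|g_0\|^2=\tfrac12(1-q^{2T})\|g_0\|^2.$$

Combine this with (10) at $t=0$.

*Third pair.* Use (10) at $t=1$, together with $\langle g_1,\theta-\theta_1\rangle=\alpha\langle g_1,g_0\rangle\ge\alpha\|g_1\|^2$. ∎

### B.2 Proofs of Theorems 3 and 4

**Upper bounds.** Let $\ell\le\ell'$ be losses. Let $u_t$ be gradient descent on $\ell'$ from $u$, with gradients $g'_t$. By Lemma 1(i), Lemma 5 applies with

$$p=u_K-g'_K,\qquad\zeta=\ell'(u_K)-\tfrac12\|g_K'\|^2\ge0.$$

Lemma 4(i) gives

$$\|u-p\|\le\Big(1+\alpha\sum_{j=1}^Kq^{-j}\Big)\|g'_K\|=q^{-K}\|g'_K\|.$$

Therefore, for $\eta\in[0,1)$,

$$\langle G,u-p\rangle-\frac{(1-\eta)\Gamma}2\|G\|^2\le\frac{q^{-2K}}{(1-\eta)\Gamma}\cdot\frac{\|g_K'\|^2}2.$$

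For each of the three pairs in Lemma 5, we obtain

$$\ell(\theta_T)\le\max\Big\{1,\frac{q^{-2K}}{(1-\eta)\Gamma}\Big\}\,\ell'(u_K)+\langle G,\theta-u\rangle-\frac{\eta\Gamma}2\|G\|^2.\tag{11}$$

We use (11) in three ways.

- With pair (5), $u=\theta$ and $\eta=0$, it gives the upper bound on $\rho$ in Theorem 3.
- With $\ell'=\ell$ and $\eta>0$, its last two terms equal $\big(\|\theta-u\|^2-\|\theta-\eta\Gamma G-u\|^2\big)/(2\eta\Gamma)$. Taking expectations and telescoping gives (6) for all three pairs.
- With $\ell'=\ell$, $\eta=0$, $G=g_0$ and $\theta=\theta^\star_{drs}$, we have $\mathbb Eg_0=0$. This gives the first bound in Theorem 4.

**Tightness in Theorem 3.** Take $\ell^+(x)=x^2/2$, $\ell^-=H_{1/\Gamma}$ and $\theta=1$, where $\Gamma=1+2\alpha T$. On $\ell^-$, the iterates stay in the linear region and end at $(1+\alpha T)/\Gamma$, where the loss is $1/(2\Gamma)$. On $\ell^+$, the loss after $K$ steps is $q^{2K}/2$. So $\rho\ge q^{-2K}/\Gamma$, and we already know that $\rho\ge1$.

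**Tightness in Theorem 4.** Constant losses give the ratio $1$. For the other term, let $b=1/(2-q^{2T})$. For small $\omega>0$, put $U=(1-b)/\sin\omega$ and $\delta=b\tan\omega$. Take two equally likely tasks with losses

$$\ell_\pm(x,y)=\tfrac12(b\pm x\cos\omega+y\sin\omega)^2+H_\delta(U\cos\omega\pm x\sin\omega-y\cos\omega).\tag{12}$$

In each loss the two linear forms are orthonormal. So **A1** holds, and gradient descent acts on the two terms separately.

The gradients at the origin are $(\pm b/\cos\omega,0)$, and the average loss is strictly convex. Hence the origin is the unique DRS minimizer. As $\omega\to0$,

$$\mathcal R_T(0,0)=\tfrac12q^{2T}b^2+b(1-b)-(\alpha T+\tfrac12)\delta^2\longrightarrow\frac b2.$$

On the other hand, $\mathcal R_K(0,U)=q^{2K}/2$. The ratio tends to $bq^{-2K}$, as claimed. ∎

### B.3 Proof of Proposition 1

Choose $b$ with $\alpha(b+1)>2$. For large $U$, take two equally likely losses

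$$\ell_\pm=\operatorname{env}\big[(x,y)\mapsto\max\{0,\ U+y\pm bx+(y\pm x)_+\}\big].$$

Both vanish at $(0,-U)$. On any fixed bounded set, the outer maximum does not affect the envelope once $U$ is large. On such a set,

$$\ell_\pm(x,y)=U-\tfrac12(b^2+1)+y\pm bx+\psi(v_\pm),\qquad v_\pm=y\pm x-(b+1),$$

where $\psi$ vanishes on $(-\infty,0]$ and $\psi'(v)=\min\{v_+/2,1\}$, with $v_+$ here denoting the positive part of $v$.

A gradient step on $\ell_\pm$ decreases the coordinate $v_\pm$ by at least $\alpha(b+1)$. So if this coordinate starts below $\alpha(b+1)$, it is negative at every later iterate. In that region, for $1\le t\le T$,

$$\mathcal R_t(x,y)=U+\text{const}_t+\frac12\sum_\pm\big[v_\pm-\alpha(b+1)\psi'(v_\pm)\big],$$

where the constant does not depend on $U$. Each bracket is strictly decreasing on $[0,2]$ and strictly increasing beyond $2$. So $(0,b+3)$, where both coordinates equal $2$, is a strict local minimizer. Its value is positive for large $U$. ∎

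### B.4 Proof of Proposition 2

Tasks with a single loss give the lower bound, by the examples in B.2.

For the upper bound, let $f$ be the risk of a task and $\hat f$ the average of its $N$ sampled losses. Both satisfy **A1**. Let $\theta_t$ and $\hat\theta_t$ be gradient descent on $f$ and $\hat f$ from the same point. A gradient step on $\hat f$ is nonexpansive, so

$$\|\hat\theta_T-\theta_T\|\le\alpha\sum_{t<T}\|\nabla\hat f(\theta_t)-\nabla f(\theta_t)\|.$$

The points $\theta_t$ are deterministic. The $t$-th norm on the right therefore has second moment at most $2f(\theta_t)/N$. By Lemma 4(iii), this is at most $2q^{-2(T-t)}f(\theta_T)/N$. Hence

$$\big(\mathbb E\|\hat\theta_T-\theta_T\|^2\big)^{1/2}\le\nu_T\sqrt{2f(\theta_T)}.$$

Since $\sqrt{2f}$ is $1$-Lipschitz,

$$\Big|\sqrt{\mathbb Ef(\hat\theta_T)}-\sqrt{f(\theta_T)}\Big|\le\nu_T\sqrt{f(\theta_T)}.$$

Apply this to $\gamma^-$ with $T$ steps and to $\gamma^+$ with $K$ steps. Their risks satisfy $f^-\le f^+$, so (3) for $(\mathrm{GD}_T,\mathrm{GD}_K)$ finishes the proof. ∎

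## C Postponed Proof from Section 4

**Upper bound.** Let $K\ge2$ and $\ell\le\ell'$, with $u_t$ and $g_t'$ as in B.2. Let $\bar f$ and $\bar f'$ be the averages of $\ell(\theta_t)$ and $\ell'(u_t)$ over $t=1,\dots,K$. For any $x$, convexity and $f_t-f_{t+1}\ge\frac\alpha2\|g_t\|^2$ give

$$\|\theta_t-x\|^2-\|\theta_{t+1}-x\|^2\ge2\alpha\big(f_{t+1}-\ell(x)\big).$$

Sum over $t<K$ with $x=u_K$, and write $V=\theta-\theta_K$. Then

$$2\alpha K\big(\bar f-\ell'(u_K)\big)\le2\langle V,\theta-u_K\rangle-\|V\|^2\le2\langle V,\theta-u\rangle+\|u-u_K\|^2.\tag{13}$$

Summation by parts and Lemma 4(ii) give

$$K\big(\bar f'-\ell'(u_K)\big)\ge\alpha\sum_{t=2}^K(t-1)\|g_t'\|^2.$$

Lemma 4(i) gives

$$\|u-u_K\|\le\alpha\Big((1+2q^{-2})\|g_2'\|+\sum_{t=3}^K\|g_t'\|\Big).$$

Put $\bar\rho=\frac12\big(\ln K+(1+2q^{-2})^2\big)\ge1$. By Cauchy–Schwarz, the last two displays imply

$$\|u-u_K\|^2\le2\bar\rho\,\alpha K\big(\bar f'-\ell'(u_K)\big).$$

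Substituting into (13),

$$\bar f\le\bar\rho\,\bar f'+\Big\langle\frac V{\alpha K},\ \theta-u\Big\rangle.$$

The case $\ell'=\ell$ is (4) for Reptile, so Step 4 of A.2 applies. The case $u=\theta$ gives $\rho\le\bar\rho$.

**Lower bound.** Let $T_0=\lfloor K/\ln^2K\rfloor$. Define

$$v_t=\frac1{t+1/\alpha}\ \ (t\le T_0),\qquad v_t=q^{t-T_0}v_{T_0}\ \ (t>T_0),\qquad x_t=\alpha\sum_{j\ge t}v_j.$$

Let $\ell^+$ vanish on $(-\infty,0]$. Let its derivative equal $v_t$ at $x_t$, be linear between consecutive points $x_t$, and be constant beyond $x_0$. Since $qv_t\le v_{t+1}\le v_t$, the slopes $(v_t-v_{t+1})/(\alpha v_t)$ lie in $[0,1]$. So $\ell^+$ is a loss, and gradient descent from $x_0$ visits the points $x_t$. We have $x_0=(\alpha+o(1))\ln K$ and

$$\sum_{t=1}^K\ell^+(x_t)\le\sum_{t\ge1}\sum_{j\ge t}\alpha v_j^2=\alpha\sum_{j\ge1}jv_j^2=(\alpha+o(1))\ln K.$$

For $t\ge T_0$ we have $x_t=v_t$. So the derivative of $\ell^+$ is at least $\min\{x,v_{T_0}\}$ for $x\ge0$. Put $\delta=x_0/(1+\alpha K)$. For large $K$ we have $\delta\le v_{T_0}$, and therefore

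$$\ell^-(x)\triangleq H_\delta(\max\{x,0\})\le\ell^+(x).$$

Gradient descent on $\ell^-$ from $x_0$ visits $\delta(1+\alpha(K-t))$ for $t\le K$. Its total loss is

$$\delta^2\sum_{t=1}^K\big(\tfrac12+\alpha(K-t)\big)=(1+o(1))\frac{x_0^2}{2\alpha}=\Big(\frac\alpha2+o(1)\Big)\ln^2K.$$

Dividing the two totals gives $\rho\ge(\frac12-o(1))\ln K$.

**DRS.** The loss decreases along gradient descent, and $\ell(u_1)\ge q^2\ell(u)$ by Lemma 4(iii). So for every $u$,

$$\mathcal R(\theta^\star_{drs})\le\mathcal R^{drs}(\theta^\star_{drs})\le\mathcal R^{drs}(u)\le Kq^{-2}\mathcal R(u).$$

Conversely, take (12) with $b=\frac12$. The origin is again the DRS minimizer, and as $\omega\to0$ its cost tends to a limit of at least $\frac14$. Meanwhile $\mathcal R(0,U)\le1/\big(2K(1-q^2)\big)$. The worst-case ratio is therefore $\Theta(K)$. ∎
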